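# THE CONFIDENCE LEVEL SUBSTITUTES FOR CERTIFICATE SEMANTICS IN QUERY ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A claim about a language model's behavior across $H$ representation groups is cheapest to certify when queries are allocated for that claim. Responses, however, are often collected before the claim is chosen. We ask what it costs to allocate without knowing it. Consider all claims that depend only on how many groups lie above the threshold. One claim-blind allocator certifies each true claim within $2e\approx5.437$ times that claim's own optimal first-order budget. A randomized allocator achieves the factor $\min_{\beta>1}(\beta+\beta^2)/(2\log\beta)\approx4.285$ in expectation. Both constants hold for every $H$ and every off-boundary instance, and both are optimal. These allocators use the error level $\delta$, and they must: for allocators that ignore $\delta$, the optimal worst-case factor is exactly $H$, the same as for round robin. For arbitrary finite families of claims, we determine the optimal factor at each instance and give its sharp worst case in terms of the width of the implication order.

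## 1 INTRODUCTION

Evaluations of large language models often repeat an item under several option orders or layouts. Anonymous (2026) models these representation groups as Bernoulli sources and certifies either that all groups agree or that two disagree. The first claim needs evidence from every group, while the second needs evidence from two. That paper concludes that allocation should follow the claim, and builds the allocator ACTIVEORBIT accordingly.

The same paper also stores response streams and evaluates several certificates on them. This suggests a converse question: *how much is advance knowledge of the claim worth?* One reader of a stream may want unanimity, another a majority, and another a single dissenting group. We would like each to be served after about as many queries as a dedicated experiment would use.

The obvious strategies fail. Round robin can lose a factor $H$. Tracking the optimal proportions for the strongest true claim can make a cheap claim wait for an arbitrarily expensive one. We show that no sampling rule independent of $\delta$ improves on round robin in the worst case. This class includes ACTIVEORBIT, Track-and-Stop (Garivier & Kaufmann, 2016), and Thompson-CHM (Qiao & Tewari, 2025).

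Knowing $\delta$ changes the answer. It tells the allocator when each claim becomes affordable, so the allocator can move from weak claims to strong ones on a timetable. Our contributions are:

- We **determine the optimal price of claim-blind allocation at every off-boundary instance**, for any finite family of claims (Proposition 1).
- We **bound this price sharply by the number of implication chains** in the family, regardless of how many claims or groups there are (Theorem 1).
- We **solve the symmetric case**. The worst-case price is $2e$ in budget and about $4.285$ in expectation when $\delta$ is known, and $H$ when it is not (Theorem 2). In the latter case the price at each instance has a closed form (Proposition 2).

## 2 CLAIM-BLIND CERTIFICATION

### 2.1 Response Model and Claims

Group $h\in[H]$ supplies an independent i.i.d. Bernoulli$(p_h)$ stream, where $p\in(0,1)^H$ is unknown. After $t$ queries, $N(t)$ is the vector of counts and $\hat p(t)$ is the vector of empirical means. Write $|n|=\sum_h n_h$ and $b=\log(1/\delta)$.

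A *claim* is a nonempty proper open subset $C$ of $(0,1)^H$. A *menu* $\mathcal F$ is a finite family of claims, and $\mathcal F(p)$ consists of those true at $p$. We consider instances with $\mathcal F(p)\neq\emptyset$ that are *off-boundary*, meaning that they lie on the boundary of no claim in the menu. For $n\in\mathbb R_+^H$, define

$$\Gamma_C(p,n)=\inf_{q\in(0,1)^H\setminus C}\sum_h n_h\,\mathrm{kl}(p_h,q_h),\qquad \mathcal N_C(p)=\{n:\Gamma_C(p,n)\ge1\},\qquad T_C(p)=\min_{n\in\mathcal N_C(p)}|n|. \tag{1}$$

Here $T_C$ is the usual characteristic time of a true claim. An optimal experiment dedicated to $C$ uses $(1+o(1))\,bT_C$ queries.

Our main menu consists of the *counting claims*

$$Q_{k,l}=\{p:\ \text{at least }k\text{ coordinates exceed }1/2\text{ and at least }l\text{ are below }1/2\},\qquad 1\le k+l\le H .$$

The three certificates of Anonymous (2026) are $Q_{H,0}$, $Q_{0,H}$ and $Q_{1,1}$. Every decision that depends only on the number of groups above $1/2$ reduces to counting claims (Appendix A.5).

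### 2.2 Protocols and Prices

For each $\delta$, a *protocol* specifies one predictable, possibly randomized allocator that runs indefinitely. It also specifies a stopping time $\tau_C$ for each $C\in\mathcal F$, with $\Pr_q(\tau_C<\infty)\le\delta$ whenever $q\notin C$. The allocator knows the menu but not which claim is wanted. A protocol is *$\delta$-free* if its allocator is the same for all $\delta$.

The *budget price* and the *expected price* of a protocol at $p$ are, respectively,

$$\inf\Big\{r:\lim_{\delta\to0}\Pr\nolimits_p(\tau_C\le r\,bT_C)=1\ \text{ for all }C\in\mathcal F(p)\Big\},\qquad \max_{C\in\mathcal F(p)}\limsup_{\delta\to0}\frac{\mathbb E_p\tau_C}{bT_C}.$$

Our lower bounds allow arbitrary stopping times. Our upper bounds use the standard mixture rule

$$\tau_C=\inf\{t:\Gamma_C(\hat p(t),N(t))\ge b+H\log(t+1)\}. \tag{2}$$

Under (2), the probability that *any* false claim is ever certified is at most $\delta$ (Appendix A.1). Validity and the budget guarantee therefore also cover a claim chosen after seeing the data.

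## 3 THE OPTIMAL PRICE IS A SCHEDULING VALUE

Counts only increase, so the allocations that serve different claims must be nested. A *schedule* at $p$ is a family $(n^C)_{C\in\mathcal F(p)}$, with $n^C\in\mathcal N_C(p)$, in which any two vectors are comparable coordinatewise. Define

$$V^{\rm B}(p)=\inf_{\text{schedules}}\max_C\frac{|n^C|}{T_C},\qquad V^{\rm E}(p)=\inf_{\text{random schedules}}\max_C\frac{\mathbb E|n^C|}{T_C},$$

$$V^0(p)=\min\{|z|:\ T_C\,z\in\mathcal N_C(p)\text{ for all }C\in\mathcal F(p)\}.$$

The last value restricts the schedule to a ray. The all-ones vector $z=\mathbf 1$ is feasible, so $V^{\rm E}\le V^{\rm B}\le V^0\le H$.

**Proposition 1 (Instance-wise prices).** *Fix a menu. At every off-boundary $p$, every protocol has budget price at least $V^{\rm B}(p)$ and expected price at least $V^{\rm E}(p)$. Both prices of a $\delta$-free protocol are at least $V^0(p)$. Each of these three bounds is attained by a single protocol at all off-boundary instances.*

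The proof is in Appendix A.2. The $\delta$-free bound does not assume that sampling proportions converge. Without $\delta$, neither randomization nor oscillation improves on the best fixed proportions.

## 4 IMPLICATION WIDTH DETERMINES THE WORST-CASE PRICE

A *chain* is a family of claims totally ordered by inclusion. Let

$$\rho_w=\min_{\beta>1}\frac{\beta+\beta^2+\dots+\beta^w}{w\log\beta},\qquad\text{so that }\rho_1=e\text{ and }\rho_2\approx4.285. \tag{3}$$

**Theorem 1 (Width law).** *If $\mathcal F(p)$ is a union of $w$ chains, then $V^{\rm B}(p)\le we$ and $V^{\rm E}(p)\le\rho_w$. For every $w$, neither constant can be reduced.*

The proof is in Appendix A.3. For one chain, the deterministic schedule follows a simple idea: at time $t$, sample for the strongest claim that a dedicated experiment could already have certified. From time $bT_C$ onward, this gives claim $C$ evidence at rate at least $b/t$. The accumulated evidence reaches $b$ by time $e\,bT_C$.

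As an application, take any sequence of successively finer partitions of the groups, and apply the ternary certificate to the cell averages of each partition. Robustness passes from fine partitions to coarse ones, and heterogeneity passes from coarse to fine. The true claims thus form at most two chains. One stream serves the whole hierarchy, from the aggregate certificate to the joint one, within a factor $2e$ at any depth.

## 5 HOW MUCH IS KNOWING A SYMMETRIC CLAIM WORTH?

### 5.1 Allocation Without the Confidence Level

Call $1/\mathrm{kl}(p_h,1/2)$ the *cost* of group $h$. Let $c^+_1\le\dots\le c^+_{m_+}$ be the costs of the groups above $1/2$, and define $c^-_1\le\dots\le c^-_{m_-}$ likewise for those below. Set $c_0^\pm=T_0^\pm=0$.

**Proposition 2 (Closed form).** *For the counting menu at an off-boundary instance, each true claim has $T_{Q_{k,l}}=T_k^++T_l^-$, and*

$$T_k^\pm=\min_{k\le j\le m_\pm}\frac{c_1^\pm+\dots+c_j^\pm}{j-k+1},\qquad V^0(p)=\sum_{\pm}\sum_{k=1}^{m_\pm}\frac{c_k^\pm-c_{k-1}^\pm}{T_k^\pm}. \tag{4}$$

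*Each nonempty side contributes at most $1+\log(c^\pm_{m_\pm}/c_1^\pm)$ to $V^0$.*

Fixed proportions are therefore adequate when costs are similar. They become expensive when costs occur on many scales.

### 5.2 Sharp Worst-Case Prices

We also consider partial knowledge of $\delta$. For a finite set $\Lambda\subset[1,\kappa]$, a *$\Lambda$-protocol* uses one allocator for each $b$ to serve all error levels $e^{-\lambda b}$ with $\lambda\in\Lambda$. Its budget price compares the stopping time for each pair $(C,\lambda)$ with $\lambda bT_C$.

**Theorem 2 (Price of symmetric semantics).** *For the counting menu, with suprema over off-boundary instances:*

1. $\displaystyle\sup_{H,p}V^{\rm B}(p)=2e$ *and* $\displaystyle\sup_{H,p}V^{\rm E}(p)=\rho_2$.
2. *For every $H$,* $\displaystyle\sup_pV^0(p)=H$.
3. *For $\kappa>1$, the supremum over $H$, $p$ and $\Lambda\subset[1,\kappa]$ of the optimal budget price lies between $2(1+\log\kappa)$ and $2(e+\log\kappa)$.*

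Both results are proved in Appendix A.4. Together with Proposition 1, they give the following worst-case prices.

| The allocator knows | Budget price | Expected price |
|---|---|---|
| the claim | $1$ | $1$ |
| $\delta$, but not the claim | $2e$ | $\rho_2$ |
| neither | $H$ | $H$ |

## 6 RELATED WORK AND POSITIONING

**Pure exploration.** Characteristic times and change-of-measure bounds come from Chernoff (1959) and Garivier & Kaufmann (2016). Mixture stopping rules are treated by Kaufmann & Koolen (2021). Individual counting claims have been studied as tests for the lowest mean (Kaufmann et al., 2018), classification bandits (Tabata et al., 2023), and convex-hull membership (Qiao & Tewari, 2025). These works and Anonymous (2026) give the question to the allocator. We know of no earlier guarantee, independent of $H$, that compares one allocator with the optimum for each counting claim.

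**One design for several goals.** Jourdan et al. (2023) analyze one best-arm sampling rule under several accuracy criteria. Russo & Vannella (2024) identify optimal policies for a set of rewards at a common stopping time, whereas each of our claims has its own deadline. The static value $V^0$ is a standardized maximin criterion in the sense of Dette (1997). Huang (2026) uses a related static ratio across environments. Proposition 1 identifies the static criterion as the exact limit of $\delta$-free sampling, and Theorem 2 shows that knowing $\delta$ can improve on it by a factor of order $H$.

**Online bidding and search.** Our schedules borrow from online algorithms. Chrobak et al. (2006) prove that $e$ is the optimal randomized ratio for online bidding, and observe that fractional problems permit derandomization. Randomly shifted cyclic geometric search is due to Kao et al. (1996), and Kao et al. (1998) prove it optimal on $w$ rays. Auxiliary Lemma 3 is a version of their lower bound in which the last attempt is paid in full. We prove it for completeness. The new results are the exact reduction from sequential certification, the $\delta$-free characterization, and the sharp prices for families of claims.

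## 7 DISCUSSION AND CONCLUSION

For symmetric claims, an allocator is within a constant factor of optimal if it knows either the claim or the confidence level. If it knows neither, adaptivity gives no worst-case gain over round robin.

The results are first-order statements for fixed $H$ and $p$ as $\delta\to0$, and we report no finite-budget experiments. The constants $2e$ and $\rho_2$ are approached with many groups and widely spread costs. The additive constant in Theorem 2(3) remains undetermined. Full symmetry also matters: symmetry within each of two representation axes does not give a bounded price (Appendix A.5).

## A PROOFS AND SCOPE

### A.1 Preliminaries

As an infimum of nonnegative linear functions, $\Gamma_C(p,\cdot)$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. It is also lower semicontinuous, because $n_j\to n$ implies $n_j\ge(1-\epsilon)n$ eventually. For $p\in C$, Pinsker's inequality gives $\Gamma_C(p,\mathbf 1)>0$. Hence $T_C\in(0,\infty)$ and the minimum in (1) is attained. If $C'\subset C$, then $\mathcal N_{C'}\subset\mathcal N_C$.

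**Validity of (2).** Let $S_h$ be the number of ones among the $N_h=N_h(t)$ observations from group $h$. Under $q$, the process

$$\prod_h\frac{\int_0^1x^{S_h}(1-x)^{N_h-S_h}\,dx}{q_h^{S_h}(1-q_h)^{N_h-S_h}}$$

is a nonnegative martingale starting at one. Each integral equals $\big[(N_h+1)\binom{N_h}{S_h}\big]^{-1}$, which is at least the maximized likelihood divided by $N_h+1$. The logarithm of the martingale is thus at least $\sum_hN_h\mathrm{kl}(\hat p_h,q_h)-H\log(t+1)$. If (2) certifies any claim that is false at $q$, the martingale reaches $1/\delta$. By Ville's inequality, this has probability at most $\delta$.

Write $P_\gamma n=n+\gamma|n|\mathbf 1$, and let $\|\cdot\|$ be the supremum norm.

**Auxiliary Lemma 1 (padding).** Let $p$ be off-boundary. There are $g,L>0$ and a neighborhood of $p$ on which $\mathcal F(\cdot)=\mathcal F(p)$ and

$$\Gamma_C(p'',P_\gamma n)\ge\Gamma_C(p',n)+\big(g\gamma-L\|p'-p''\|\big)|n| \tag{5}$$

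for all $p',p''$ in the neighborhood, $C\in\mathcal F(p)$, $n\ge0$ and $\gamma\ge0$. Moreover, $T_C$, $V^{\rm B}$, $V^{\rm E}$ and $V^0$ are continuous at $p$.

*Proof.* Work inside $[\sigma,1-\sigma]^H$ for some $\sigma>0$. For $x,y\in[\sigma,1-\sigma]$ and $u\in(0,1)$,

$$|\mathrm{kl}(x,u)-\mathrm{kl}(y,u)|\le|x-y|\big(\log(1/\sigma)+|\mathrm{logit}\,u|\big),\qquad \mathrm{kl}(y,u)\ge\sigma|\mathrm{logit}\,u|-\log2 .$$

So $\mathrm{kl}(x,u)\le\mathrm{kl}(y,u)+L_0|x-y|(1+\mathrm{kl}(y,u))$ for a constant $L_0$. Sum with weights $n_h$ and take infima. One fixed alternative shows that $\Gamma_C(p'',n)=O(|n|)$, which gives (5) for $\gamma=0$. It follows that $\Gamma_C(p'',\mathbf 1)\ge g>0$ near $p$, and superadditivity gives (5) in general.

For $\gamma=L\|p'-p''\|/g$, the map $P_\gamma$ sends $\mathcal N_C(p')$ into $\mathcal N_C(p'')$, and conversely. It is linear, preserves order, and multiplies $|n|$ by $1+H\gamma$. Thus $T_C$ changes by a factor at most $1+H\gamma$ between $p'$ and $p''$, and each $V$ by a factor at most $(1+H\gamma)^2$. □

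**Auxiliary Lemma 2 (necessary evidence).** For every protocol, every $C\ni p$, and all $M>0$ and $\epsilon\in(0,1)$,

$$\Pr\nolimits_p\{\tau_C\le Mb,\ \Gamma_C(p,N(\tau_C))\le(1-\epsilon)b\}\to0\qquad(b\to\infty).$$

*Proof.* The compact set $\{n\ge0:|n|\le M,\ \Gamma_C(p,n)\le1-\epsilon\}$ is covered by finitely many open sets $\{n:\sum_hn_h\mathrm{kl}(p_h,q_h)<1-\epsilon/2\}$ with $q\notin C$. It suffices to treat one such $q$.

Under $p$, the log-likelihood ratio $\ell_t$ of $p$ against $q$ equals $\sum_hN_h(t)\mathrm{kl}(p_h,q_h)$ plus a martingale with bounded increments. By Kolmogorov's inequality, this martingale stays below $\epsilon b/4$ up to time $Mb$ with probability $1-O(1/b)$. A change of measure finishes the proof:

$$\Pr\nolimits_p\{\tau_C\le Mb,\ \ell_{\tau_C}\le(1-\epsilon/4)b\}\le e^{(1-\epsilon/4)b}\Pr\nolimits_q(\tau_C<\infty)\le e^{-\epsilon b/4}.\qquad\square$$

### A.2 Proof of Proposition 1

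**Lower bounds for general protocols.** Let $r$ exceed the price under consideration, and fix $\epsilon\in(0,1)$. There are $M$, $b_0\ge1$ and events $G_b$ such that, for all $b\ge b_0$ and $C\in\mathcal F(p)$,

$$\Pr(G_b)\ge1-\epsilon,\qquad \mathbb E[\tau_C;G_b]\le rbT_C, \tag{6}$$

and on $G_b$ we have $\tau_C\le Mb$ and $\Gamma_C(p,N(\tau_C))\ge(1-\epsilon)b$. For the expected price, this follows from Markov's inequality with $M$ large and Auxiliary Lemma 2. For the budget price, it follows from the lemma after including the events $\{\tau_C\le rbT_C\}$ in $G_b$.

On $G_b$, the vectors $N(\tau_C)/((1-\epsilon)b)$ form a schedule. In the budget case, any outcome in $G_b$ gives $V^{\rm B}\le r/(1-\epsilon)$. In the expected case, conditioning on $G_b$ gives $V^{\rm E}\le r/(1-\epsilon)^2$. Let $\epsilon\to0$.

**Lower bound for $\delta$-free protocols.** Now a single process $N(t)$ serves every $b$. Extend it to real $t$ by rounding $t$ down, and write $\tau_C^b$ for the stopping times. The largest element of a finite set of positive integers is at least the size of the set, so

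$$\Gamma_C(p,N(t))\ge(1-\epsilon)\,\#\{b\in\mathbb N:\ b\ge b_0,\ G_b\text{ holds},\ \tau_C^b\le t\}.$$

Define $z_R=(\log R)^{-1}\int_1^R\mathbb E[N(t)]\,t^{-2}dt$, so that $|z_R|\le1$. Concavity and homogeneity give

$$\Gamma_C(p,z_R)\ge\frac{1-\epsilon}{\log R}\sum_{b_0\le b\le R/M}\mathbb E\Big[\frac1{\tau_C^b}-\frac1R;\,G_b\Big].$$

By Cauchy–Schwarz and (6), $\mathbb E[1/\tau_C^b;G_b]\ge(1-\epsilon)^2/(rbT_C)$. Hence

$$\liminf_{R\to\infty}\Gamma_C(p,z_R)\ge\frac{(1-\epsilon)^3}{rT_C}$$

for every true claim. The vector $z_R$ does not depend on $C$, so $V^0\le r/(1-\epsilon)^3$. Let $\epsilon\to0$.

**Attaining $V^{\rm B}$ and $V^{\rm E}$.** For large $b$, put $m=\lceil\sqrt b\rceil$ and $\eta=1/\lceil\log b\rceil$. The allocator proceeds as follows.

1. Query each group $m$ times in round-robin order, and let $\tilde p$ be the empirical mean.
2. Choose a schedule at $\tilde p$, or draw a random one, whose ratio is within $\eta$ of optimal. If no schedule is defined at $\tilde p$, use round robin forever.
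3. Raise the counts to the targets $bP_\eta n^C$ in increasing order, reserving every $(1/\eta)$-th query for round robin. After the last target, use round robin only.

Let $G$ be the event that each stream's running mean is within $b^{-1/5}$ of $p_h$ at all sample sizes of at least $m$. Hoeffding's inequality and a union bound give $\Pr(G^c)=o(\eta)$.

On $G$, for large $b$, we have $\mathcal F(\tilde p)=\mathcal F(p)$ and $|n^C|\ge T_C(p)/2$. The target for $C$ is met at a time $t\ge Hm$ with

$$t\le\frac{Hm+H+1+(1+H\eta)b|n^C|}{1-\eta}=(1+o(1))\,b|n^C|,$$

uniformly over schedules. At that time, (5) gives

$$\Gamma_C(\hat p(t),N(t))\ge b+(g\eta-2Lb^{-1/5})\,b|n^C|\ge b+H\log(t+1).$$

Thus $\tau_C\le(1+o(1))b|n^C|$ on $G$. Continuity of $T_C$ and $V^{\rm B}$ proves the budget statement. With random schedules, conditioning on $\tilde p$ gives $\mathbb E[\tau_C;G]\le(V^{\rm E}+o(1))bT_C$.

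It remains to control $G^c$. For $\Delta>0$, let $U_\Delta$ be the last sample size at which some stream's running mean is more than $\Delta$ from $p_h$, or zero if there is none. All moments of $U_\Delta$ are finite by Hoeffding's inequality. Choose $\Delta$ so that the ball of radius $2\Delta$ around $p$ lies in $C$. Once all counts exceed $U_\Delta$, Pinsker's inequality gives $\Gamma_C(\hat p,N)\ge2\Delta^2\min_hN_h$.

The reserved queries ensure $N_h(t)\ge\eta t/H-2$. Hence $\tau_C\le c(b+U_\Delta)/\eta$ for a constant $c$, and

$$\mathbb E[\tau_C;G^c]\le c\big(b\Pr(G^c)+\mathbb EU_\Delta\big)/\eta=o(b).$$

**Attaining $V^0$.** In epoch $i=1,2,\dots$, first query every group $i$ times. Let $z$ be a minimizer for $V^0$ at the current empirical mean, or $\mathbf 1$ if this is undefined. Then query group $h$ a further $\lceil i^2z_h/|z|\rceil$ times. Epoch $I$ ends at time $I^3/3+O(I^2)$.

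Fix $\epsilon\in(0,1)$. For small enough $\Delta$, Auxiliary Lemma 1 and superadditivity show that, at the end of any epoch $I>U_\Delta$,

$$\Gamma_C(\hat p,N)\ge\frac{1-\epsilon}{V^0T_C}\sum_{U_\Delta<i\le I}i^2\ge\frac{(1-\epsilon)(I^3-U_\Delta^3)}{3V^0T_C}.$$

Therefore $\tau_C\le(1-\epsilon)^{-2}V^0T_Cb+O_\epsilon(1+U_\Delta^3)$. This bounds both prices by $V^0$. The same argument with $z\equiv\mathbf 1$ bounds the prices of round robin by $H$. □

**Several levels.** The arguments for $V^{\rm B}$ apply unchanged to $\Lambda$-protocols. Treat each pair $(C,\lambda)$ as a claim with information function $\Gamma_C/\lambda$, and use $\lambda b$ in place of $b$ in (2) and Auxiliary Lemma 2.

### A.3 Proof of Theorem 1

#### A.3.1 Upper bounds

For chain $i$ and $s>0$, take the strongest claim $C$ in the chain with $T_C\le s$, and let $v_i(s)$ attain its minimum in (1). Set $v_i(s)=0$ if there is no such claim. Then $|v_i(s)|\le s$. For every claim $C$ in the chain, $v_i(s)\in\mathcal N_C$ whenever $s\ge T_C$.

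**Deterministic schedule.** We allow a general $\kappa\ge1$ for later use. Let $\phi(u)=\mathbb I\{u\ge1/e\}\min\{\max\{u,1\},\kappa\}$, and set

$$n(t)=\sum_{i=1}^w\int_0^\infty v_i(s)\,\phi(t/s)\,\frac{ds}s .$$

This path is nondecreasing in $t$. For $1\le\lambda\le\kappa$, the substitution $u=t/s$ and superadditivity give

$$|n(t)|\le wt\int_0^\infty\frac{\phi(u)}{u^2}\,du=w(e+\log\kappa)\,t,\qquad \Gamma_C(p,n(\lambda T_C))\ge\int_0^\lambda\frac{\phi(u)}u\,du=\lambda. \tag{7}$$

Taking $\kappa=1$ and $n^C=n(T_C)$ proves $V^{\rm B}\le we$.

**Random schedule.** Let $\beta$ attain (3), and let $U$ be uniform on $[0,1)$. At step $j\in\mathbb Z$, add the vector $v_i(\beta^{j+wU})$, where $i\equiv j\pmod w$. Only finitely many nonzero vectors precede any step.

For $C$ in chain $i$, let $n^C$ be the sum through the first step of that chain whose argument $S$ is at least $T_C$. Then $\log_\beta(S/T_C)$ is uniform on $[0,w)$, and $|n^C|\le S\beta/(\beta-1)$. Hence

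$$\mathbb E|n^C|\le\frac\beta{\beta-1}\cdot\frac{\beta^w-1}{w\log\beta}\,T_C=\rho_wT_C .$$

#### A.3.2 A bidding inequality

Fix $R>4$. Let $\mu(x)=1/x$ for $1\le x<R$, and let $\mu(R)=0$. Draw independently a uniform $I\in[w]$ and a variable $X\in(1,R]$ with $\Pr(X>x)=\mu(x)$. Then $\mathbb EX=1+\log R$.

A *strategy* is a finite sequence of bids in $[1,R]$, each placed on one of $w$ ladders, in which every ladder receives the bid $R$. It pays for all its bids through the first bid of at least $X$ on ladder $I$.

**Auxiliary Lemma 3 (bidding).** Every strategy has expected payment at least $(\rho_w-o(1))\log R$, uniformly as $R\to\infty$.

*Proof.* The *depth* of a ladder is its largest bid so far, initially $1$. Let $u_m$ be the $m$-th bid, and let $M_m$ be the sum of $\mu(\text{depth})$ over all ladders just before it. The expected payment is $W/w$, where $W=\sum_mu_mM_m$.

A bid that increases no depth can be deleted, and every other bid contributes at least $1$ to $W$. We may therefore minimize over strategies of bounded length. Since $W$ is lower semicontinuous, a minimizer exists. Fix one in which every bid increases a depth.

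*Each bid $u<R$ at least doubles the previous depth $D$ of its ladder.* Let $M$ be the value of $M_m$ at this bid. Let $S$ be the sum of all later bids through the next one on the same ladder. The part of $W$ that depends on $u$ is $uM+S/u$. Slightly increasing $u$ cannot help, so $M\ge S/u^2$. Deleting $u$ cannot help, so $S/D\ge uM+S/u\ge2S/u$. Thus $u\ge2D$.

*No bid $u'\le R/4$ directly follows a larger bid $u$.* Such bids would lie on different ladders. Let $D$ be the smaller of their previous depths, so that $u'\ge2D$. Instead, bid $u'$ first on the ladder of depth $D$, and then $u$ on the other ladder. The resulting depths agree up to relabeling, so the rest of the strategy can be continued at the same cost.

With $M$ the value of $M_m$ before the pair, the original pair costs at least $(u+u')M-u'/D+u'\mu(u)$. The new pair costs $(u+u')M-u/D+u/u'$. The saving is at least

$$\frac{u-u'}D+u'\mu(u)-\frac u{u'}\ \ge\ \frac u{u'}-2+u'\mu(u).$$

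For $u<R$, the right side is $u/u'+u'/u-2>0$. For $u=R$, it is at least $2$. Both contradict minimality.

Let $u_n$ be the first bid above $R/4$, and put $u_m=1$ for $m\le0$. We have shown that $u_1\le\dots\le u_n$. Before bid $m\le n$, the depths are $w$ entries with distinct indices in $u_{1-w},\dots,u_{m-1}$. Consequently,

$$W\ge\sum_{m=1}^n\sum_{j=1}^w\frac{u_m}{u_{m-j}}. \tag{8}$$

The minimizer $\beta$ in (3) satisfies $\sum_j\beta^j(1-j\log\beta)=0$, and therefore $\sum_jj\beta^j=w\rho_w$. Apply the tangent inequality $x\ge\beta^j(1+\log x-j\log\beta)$ to each term of (8). The constants cancel and the logarithms telescope, leaving

$$W\ge\sum_{j=1}^w\beta^j\sum_{l=0}^{j-1}\log u_{n-l}.$$

By (8), $u_{n-l}\ge u_n/W$ for $0\le l<w$. Hence $W\ge w\rho_w\log(R/(4W))$, which implies the lemma. □

#### A.3.3 Hard instances

Fix $\theta>1$ and integers $a,J\ge2$. Put $s_k=\theta^k$, $R=s_J$ and $\alpha=a/(a-1)$. Divide the groups into $w$ ladders, each consisting of blocks $1,\dots,J$. Block $k$ contains $a^k$ groups above $1/2$, each of cost $2s_k$. This is possible because every number above $1/\log2$ is the cost of some group.

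Let $C_{i,k}$ claim that more than $a+\dots+a^{k-1}$ groups of ladder $i$ are above $1/2$. These claims form $w$ chains. Let $y_{i,l}(n)$ be the total of $n$ on block $l$ of ladder $i$, divided by $2s_l$. Then

$$|n|=2\sum_{i,l}s_l\,y_{i,l}(n),\qquad \Gamma_{C_{i,k}}(p,n)\le\sum_{l\ge k}y_{i,l}(n),\qquad T_{C_{i,k}}\le2\alpha s_k. \tag{9}$$

For the second statement, move blocks $k,\dots,J$ of ladder $i$ to $1/2$. For the third, give each group in blocks $1,\dots,k$ of that ladder evidence $n_h\mathrm{kl}(p_h,1/2)=a^{-k}$. Every alternative moves at least $a^k$ of these groups to $1/2$ or below, so this allocation is sufficient.

An allocator can pool partial evidence from several blocks, which a bidder cannot do. The next lemma shows that pooling gives no advantage on average. Let $k(X)=\min\{k:s_k\ge X\}$, so that $\mathbb Es_{k(X)}\le\theta(1+\log R)$.

**Auxiliary Lemma 4 (rounding).** Suppose that the vectors $n^{i,k}$ are totally ordered and satisfy $\sum_{l\ge k}y_{i,l}(n^{i,k})\ge1$. Then, uniformly as $J\to\infty$,

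$$\mathbb E|n^{I,k(X)}|\ge2(\rho_w-o(1))\log R .$$

*Proof.* Replace $n^{i,k}$ by the smallest of the vectors $n^{i,k'}$ with $k'\ge k$. This preserves the hypotheses and increases no vector. Process the pairs $(i,k)$ in increasing order of their vectors, breaking ties by $k$. We build a random strategy with the following invariant: the probability $\pi_{i,l}$ that $s_l$ has been bid on ladder $i$ is at most $y_{i,l}$ of the current vector.

At pair $(i,k)$, we bid only if ladder $i$ has no bid of at least $s_k$. Under this rule, at most one earlier bid on that ladder is at least $s_k$. A new bid is therefore needed with probability

$$1-\sum_{l\ge k}\pi_{i,l}\le\sum_{l\ge k}\big(y_{i,l}(n^{i,k})-\pi_{i,l}\big).$$

When it is needed, choose $s_l$ with $l\ge k$, with probability proportional to the nonnegative summand. This preserves the invariant.

After pair $(i,k)$, ladder $i$ has depth at least $s_k$. By the invariant and (9), the expected sum of all bids so far is at most $|n^{i,k}|/2$. Auxiliary Lemma 3, applied to each realization of the strategy, gives the result. □

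**Expected price.** Consider a random schedule with ratio $r$. Apply Auxiliary Lemma 4 to each realization and average. By (9),

$$2\alpha r\theta(1+\log R)\ge2(\rho_w-o(1))\log R .$$

Let $J\to\infty$, and then let $a\to\infty$ and $\theta\downarrow1$. This shows that $\rho_w$ cannot be reduced.

**Budget price.** Consider a schedule with ratio $r$. Let $\bar n^k$ be the largest of its vectors for $C_{1,k},\dots,C_{w,k}$, so that $|\bar n^k|\le2\alpha rs_k$. The restrictions of these vectors to any one ladder satisfy Auxiliary Lemma 4 with $w=1$. Summing over the ladders gives

$$2\alpha r\theta(1+\log R)\ge\mathbb E|\bar n^{k(X)}|\ge2w(e-o(1))\log R .$$

The same limits show that $we$ cannot be reduced. □

### A.4 Proofs of Proposition 2 and Theorem 2

**Proposition 2.** For $k,l\ge1$, we have $\Gamma_{Q_{k,l}}=\min\{\Gamma_{Q_{k,0}},\Gamma_{Q_{0,l}}\}$. The two terms involve disjoint sets of groups, so the characteristic times add. In the definition of $V^0$, the constraints for the one-sided claims imply all the others. We can therefore treat one side and drop its sign.

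Write $x_h=n_h/c_h$. To falsify the $k$-th claim, an alternative must move at least $m-k+1$ groups to the threshold or beyond. The information is thus the sum of the $m-k+1$ smallest $x_h$. Rearranging $x$ into nonincreasing order preserves all these sums and does not increase the cost $\sum_hc_hx_h$.

On nonincreasing vectors, the information is the linear function $\sum_{h\ge k}x_h$. Every such vector is a nonnegative combination of indicators of initial segments. Hence

$$\xi_k:=\frac1{T_k}=\max_{1\le j\le m}\frac{(j-k+1)_+}{c_1+\dots+c_j}.$$

A nonincreasing $x$ that is feasible for $V^0$ has cost

$$\sum_hc_hx_h=\sum_k(c_k-c_{k-1})\sum_{h\ge k}x_h\ge\sum_k(c_k-c_{k-1})\,\xi_k .$$

Extend the formula for $\xi_k$ to $\xi_{m+1}=0$. As a maximum of convex nonincreasing functions of $k$, the sequence $\xi$ is convex and nonincreasing. So $x_k=\xi_k-\xi_{k+1}$ is nonnegative and nonincreasing, and it attains equality. This proves (4).

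Finally, $T_k\ge c_k$. The first term in (4) is therefore at most $1$, and the $k$-th is at most $1-c_{k-1}/c_k\le\log(c_k/c_{k-1})$. □

**Theorem 2(1).** The true one-sided claims form at most two chains. Take their schedule from Theorem 1, and assign to $Q_{k,l}$ the larger of the vectors for $Q_{k,0}$ and $Q_{0,l}$. Its size is at most the sum of their sizes. Since characteristic times add, both upper bounds carry over.

For the lower bounds, use Appendix A.3.3 with $w=2$, reflecting the second ladder to lie below $1/2$. Take $C_{1,k}=Q_{j_k,0}$ and $C_{2,k}=Q_{0,j_k}$, where $j_k=1+a+\dots+a^{k-1}$. These claims satisfy (9), which is all that the lower bounds use.

**Theorem 2(2).** Put all groups above $1/2$, with costs $c_k=2\theta^k$. Then $T_k\le c_1+\dots+c_k\le c_k/(1-1/\theta)$, so (4) gives $V^0\ge H(1-1/\theta)^2$. Let $\theta\to\infty$, and recall that $V^0\le H$.

**Theorem 2(3).** For the upper bound, use (7) with $w=2$, and assign $n(\lambda(T_k^++T_l^-))$ to the pair $(Q_{k,l},\lambda)$.

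For the lower bound, take the two-ladder instance with $\theta^{J-1}=\kappa$ and $\Lambda=\{s_J/s_k:1\le k\le J\}$. Each pair $(C_{i,k},s_J/s_k)$ has benchmark $\lambda T_C\le2\alpha s_J$. In a schedule with ratio $r$, let $n$ be the largest vector assigned to these pairs. Then $|n|\le2\alpha rs_J$, and $\sum_{l\ge k}y_{i,l}(n)\ge s_J/s_k$ for all $i$ and $k$. Summation by parts in (9) gives

$$|n|\ge4s_J\big(1+(J-1)(1-1/\theta)\big).$$

As $a,J\to\infty$, the resulting lower bound on $r$ tends to $2(1+\log\kappa)$. □

### A.5 Scope and Counterexamples

**General symmetric decisions.** Suppose a nonconstant decision depends only on the number of groups above $1/2$. The region of one answer is the disjoint union of the sets $Q_{k,H-k'}$, taken over the maximal intervals $[k,k']$ of counts with that answer. A segment from $p$ to a point outside its piece meets a point in no piece. Each divergence $\mathrm{kl}(p_h,\cdot)$ is nondecreasing along this segment. The union therefore has the same $\Gamma$ and $T$ as the piece containing $p$, and the upper bounds of Theorem 2 apply to it.

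**Joint stopping is needed.** Let all groups lie above $1/2$ with cost $c$, and let $k=\lceil H/2\rceil$. By (4), $T_{Q_{k,0}}<2c$. A rule that requires $k$ separate level-$\delta$ confidence sequences to exclude $1/2$ needs at least $(1-o(1))kcb$ queries, by Auxiliary Lemma 2. This holds even if its allocator knows the claim. Separate sequences suffice for the three certificates of Anonymous (2026), but not for general counting claims.

**Symmetry within axes is insufficient.** Arrange the groups in a square grid, viewed as the edges of a complete bipartite graph. Let the groups above $1/2$ form vertex-disjoint cycles of lengths $2i$ for $j<i\le2j$, all with cost $c$. Put the other groups below $1/2$. This requires $H=\Theta(j^4)$ groups.

The claim that the groups above $1/2$ contain a cycle of length $2i$ is invariant under row and column permutations. It needs allocation $c$ on each edge of that cycle, so its characteristic time is $2ic\le4jc$. The cycles are disjoint, so the $r$-th smallest vector in any schedule has size at least $2jcr$. Averaging over the $j$ claims gives $V^{\rm E}\ge(j+1)/4=\Omega(H^{1/4})$.
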